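# NTK with Equally Weighted Cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dataset cuts the weight space of a ReLU neuron into finitely many cones. On the data, the neural tangent kernel (NTK) is the kernel of the convex two-layer network with one neuron per cone, weighted by Gaussian measure. We ask what happens when all cones receive the *same* weight. For any $n$ unit vectors in general position in $\mathbb R^d$, we prove that the smallest eigenvalue is then at least $(d-1)/(4n)$, and that the separation margin is $\Omega(\sqrt d/n)$ for every labeling. Neither bound depends on the distances between the points, whereas under Gaussian weights both parameters can be arbitrarily close to zero. The first bound comes from a spectral form of Cover's counting theorem, and the second from a Khintchine inequality for a uniformly random linear dichotomy. Both carry over to most activation regions of networks of polynomial width. We close with two data examples: 1) the moment curve, on which no label-independent weighting improves either guarantee by more than a constant factor; 2) a grid, which shows that the eigenvalue bound needs general position.

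## 1 INTRODUCTION

Convergence guarantees for two-layer ReLU networks in the NTK regime (Jacot et al., 2018) are governed by two parameters: the smallest eigenvalue $\lambda$ of the kernel matrix (Du et al., 2019) and the separation margin $\gamma$ (Ji and Telgarsky, 2020). The paper *NTK with Convex Two-Layer ReLU Networks* (Anonymous, n.d.) shows that a finite network attains both exactly. That network has one neuron for each cone of weight vectors with a common activation pattern, and each neuron is weighted by the Gaussian measure of its cone.

This description separates which cones exist from how large they are. Only the second ingredient deteriorates when data points move close together. So we ask:

*How large are $\lambda$ and $\gamma$ if every cone has the same weight?*

Cover (1965) showed that all datasets in general position have the same number of cones. We show that Cover's numbers also confine the entire spectrum of the associated sign patterns. In the worst case, equal weights turn out to be as good as any weighting that ignores the labels, up to constant factors.

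**Related work** Worst-case lower bounds on $\lambda$ depend on the separation $\Delta=\min_{i\ne j}\|x_i\pm x_j\|_2$. Oymak and Soltanolkotabi (2020) proved $\lambda\ge\Delta/(100n^2)$, and Karhadkar et al. (2024) gave dimension-dependent bounds. Song (2026) obtained the tight order $\Delta/\sqrt{\log n}$; see Becchetti et al. (2026) for other activations. Under Gaussian weights, some dependence on $\Delta$ is unavoidable.

Convex, or gated, ReLU networks go back to Fiat et al. (2019), Pilanci and Ergen (2020) and Mishkin et al. (2022). Dwaraknath et al. (2023) view the NTK as one weighting of activation patterns and learn better weights from the labels. The closest work that counts cones is Karhadkar et al. (2023). They show that most non-empty activation regions have a Jacobian of full rank when the inputs are univariate or $d\ge n$. They do not bound eigenvalues or margins.

Our tools come from discrete geometry. We use deletion and contraction, the orthogonality of circuits and cocircuits (Björner et al., 1999), and the assignment of a cell to its lowest vertex (Matoušek, 2002, Section 6.1). Evaluated at a $\pm1$ vector, our Lemma 3.1 is a linear relation between numbers of faces at given levels and numbers of Radon partitions. Such relations are well studied (Lovász et al., 2004; Streltsova and Wagner, 2025), and what we add is their reading as a positive semidefinite decomposition. Lemma 4.2 uses random subsets in the spirit of Clarkson and Shor (1989), and is related to the bounds on low levels of Wagner (2006). To our knowledge, Theorems 3.2 and 4.4 are new.

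## 2 PRELIMINARIES ON CONES AND CONVEX NETWORKS

**Convex two-layer ReLU networks** The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with $2\le d<n$. They form the rows of a matrix $X$, whose operator norm satisfies $\|X\|^2\le n$. A convex network has fixed orientations $v_1,\dots,v_m$, a fixed probability vector $\rho$ (uniform by default) and trainable weights $w_1,\dots,w_m$. It computes
$$f(V,W,\rho,x)=\sum_{j=1}^m\rho_j\langle x,w_j\rangle\mathbf 1[\langle x,v_j\rangle>0].$$
Let $D_j$ be the diagonal matrix with entries $\mathbf 1[\langle x_i,v_j\rangle>0]$. The kernel matrix is $H_V=\sum_j\rho_jD_jXX^\top D_j$, and $\lambda_V$ is its smallest eigenvalue. For labels $y\in\{\pm1\}^n$, the margin is
$$\gamma_V(y)=\max_{\|w_j\|_2\le1}\ \min_i\, y_if(V,W,\rho,x_i)=\min_{q}\sum_j\rho_j\Big\|\sum_{i:\langle x_i,v_j\rangle>0}q_iy_ix_i\Big\|_2 .\tag{1}$$
Here $q$ ranges over probability vectors, and the second equality is the minimax theorem. Replacing the sum over neurons by a Gaussian expectation gives $\lambda$ and $\gamma$.

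**The counting network** A family of vectors in a $d$-dimensional space is in *general position* if any $d$ or fewer of them are linearly independent. Except in Theorem 6.2, we assume this of $X$. A *dichotomy* is a vector in $\{\pm1\}^n$ of the form $\operatorname{sgn}(Xz)$. The set $\mathcal T(X)$ of dichotomies indexes the open cones cut out by the hyperplanes $x_i^\perp$. Cover's theorem states that
$$|\mathcal T(X)|=N(n,d):=2\sum_{k=0}^{d-1}\binom{n-1}{k}.$$
The *counting network* has one orientation in each open cone and uniform $\rho$. We write $H_\#$, $\lambda_\#$ and $\gamma_\#(y)$ for its parameters. Throughout, $s$ denotes a uniformly random dichotomy.

**Rays and circuits** For $B\subseteq[n]$ with $|B|=d-1$, the *ray* $r_B$ is $\operatorname{sgn}(Xz)$ for a nonzero $z$ orthogonal to all $x_i$ with $i\in B$. It vanishes exactly on $B$. For $|A|=d+1$, the *circuit* $c_A$ is the sign vector of a nontrivial dependency $\sum_{i\in A}\alpha_ix_i=0$. Its support is exactly $A$. Both are unique up to sign, and the sign will not matter. We write $r$ and $c$ for $r_B$ and $c_A$ with uniformly random $B$ and $A$.

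For $|F|<d$, the *contraction* $X/F$ consists of the projections of the $x_i$ with $i\notin F$ onto the orthogonal complement of $\{x_i:i\in F\}$. It is in general position in dimension $d-|F|$. Statements about sign vectors do not require unit norms.

**Motivation of equal weights** The activation regions of a standard network of width $m$ are $m$-tuples of cones. Equal weights therefore describe the typical region. They are also canonical, since an invertible linear map of the data does not change them.

If one is free to design the weights, the device of Baum (1988) gives bounds of our orders quickly: pick a random ray and replace its $d-1$ zeros by independent signs. But this weights each cone by its number of extreme rays, and so does not describe a typical cone. The difficulty with a uniform dichotomy is that it comes with no independent signs.

### 2.1 CONTRIBUTIONS AND ROADMAP

We make three contributions.

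1) Every eigenvalue of $\sum_{t\in\mathcal T(X)}tt^\top$ lies between $N(n,d-1)$ and $N(n,d+1)$, and both endpoints occur. This gives $\lambda_\#\ge(d-1)/(4n)$.

2) Every linear form in a uniform dichotomy has at least a constant fraction of the mean absolute value that it has under $d$ independent signs at random positions. This gives $\gamma_\#(y)=\Omega(\sqrt d/n)$ for all $y$.

3) Both orders are worst-case optimal among label-independent weightings, and both are reached at polynomial width.

The proofs are in the appendix.

- Section 3 treats the spectrum, and Section 4 the margin.
- Section 5 samples cones and derives a convergence rate that is free of $\Delta$.
- Section 6 proves optimality and examines degenerate data.

## 3 COVER'S NUMBERS AND THE SMALLEST EIGENVALUE

The matrix $G=\sum_{t\in\mathcal T(X)}tt^\top$ has Cover's number on its diagonal. Its other entries depend on the data, but it has two exact decompositions.

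**Lemma 3.1.** *For $1\le d<n$, with $N(n,0)=0$,*
$$G=N(n,d-1)\,I+2\sum_{|B|=d-1}r_Br_B^\top=N(n,d+1)\,I-2\sum_{|A|=d+1}c_Ac_A^\top .$$
*In particular,*
$$\frac{d}{n-d+1}\,\mathbb E[rr^\top]+\frac{n-d}{d+1}\,\mathbb E[cc^\top]=I.\tag{2}$$

Both sums are positive semidefinite, which yields our first main result.

**Theorem 3.2.** *We have $N(n,d-1)\,I\preceq G\preceq N(n,d+1)\,I$. Consequently,*
$$\frac{d-1}{n}\,I\preceq\mathbb E[ss^\top]\preceq\frac nd\,I\qquad\text{and}\qquad\frac{d-1}{4n}\,I\preceq H_\#-\frac14XX^\top\preceq\frac{n}{4d}\,I .$$
*In particular, $\lambda_\#\ge(d-1)/(4n)$.*

## 4 A KHINTCHINE INEQUALITY AND THE SEPARATION MARGIN

By (1), the margin is a first moment. A second moment bound could be carried by a few atypical cones, and inserting Theorem 3.2 directly gives only $\gamma_\#\ge\lambda_\#/n=\Omega(d/n^2)$. To reach the correct order, we show that rays and circuits have light tails, turn (2) into a first moment bound, and transfer that bound to dichotomies.

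The first and last steps use a conical version of the lowest vertex argument.

**Lemma 4.1.** *Let the vectors $(x_i)_{i\in E},g,h$ be in general position in dimension $k$, where $1\le k\le|E|$. Let $\mathcal T$ be the set of dichotomies of $(x_i)_{i\in E}$, and let $\mathcal T_0$ consist of those realized by a vector orthogonal to $g$ and $h$. For $B\subseteq E$ with $|B|=k-1$, define $z_B$ and $\alpha$ by*
$$\langle x_i,z_B\rangle=0\ \ (i\in B),\qquad\langle g,z_B\rangle=1,\qquad h=\beta g+\sum_{i\in B}\alpha_ix_i .$$
*Put $u_B=(\operatorname{sgn}\langle x_i,z_B\rangle)_{i\in E}$, and let $\sigma_B$ be $\operatorname{sgn}(\alpha)$ extended by zeros. Then the vectors $\pm(u_B+\sigma_B)$ are distinct elements of $\mathcal T\setminus\mathcal T_0$. Moreover, every even convex function $\Psi\ge0$ satisfies*
$$\sum_{t\in\mathcal T}\Psi(t)\ge\sum_{t\in\mathcal T_0}\Psi(t)+2\sum_B\max\{\Psi(u_B),\Psi(\sigma_B)\}.\tag{3}$$

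Let $\xi\in\{0,\pm1\}^n$ have independent uniform signs on a uniformly random set of $d$ coordinates, and zeros elsewhere. Rescaled rays and circuits are dominated by $\xi$.

**Lemma 4.2.** *Let $n\ge2d+1$ and $\theta=d/(n-d+1)$. For every even convex $\Psi\ge0$ on $\mathbb R^n$,*
$$\mathbb E\,\Psi(c/3)\le\mathbb E\,\Psi(\xi)\qquad\text{and}\qquad\mathbb E\,\Psi(\theta r/2)\le\mathbb E\,\Psi(\xi).$$

We measure coefficient vectors in an interpolation norm familiar from Rademacher sums (Montgomery-Smith, 1990). With $p=d/n$, set
$$\|a\|_{(d)}=\min_{a=a'+a''}\big(p\|a'\|_1+\sqrt p\,\|a''\|_2\big)=\max\big\{p\langle a,b\rangle:\|b\|_\infty\le1,\ \|b\|_2^2\le1/p\big\}.\tag{4}$$
The two expressions agree by norm duality. The first shows that $\|a\|_{(d)}\ge\mathbb E|\langle a,\xi\rangle|$. The second, with $b=\operatorname{sgn}(a)/\sqrt d$, shows that $\|a\|_{(d)}\ge\frac{\sqrt d}{n}\|a\|_1$.

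**Lemma 4.3.** *If $n\ge2d+1$, then $\mathbb E|\langle a,r\rangle|+\mathbb E|\langle a,c\rangle|\ge\|a\|_{(d)}/40$ for all $a\in\mathbb R^n$.*

Our second main result holds for all $2\le d<n$. We have not optimized its constants.

**Theorem 4.4.** *For every $a\in\mathbb R^n$,*
$$2^{-15}\,\|a\|_{(d)}\le\mathbb E|\langle a,s\rangle|\le\frac nd\,\|a\|_{(d)} .$$
*Consequently, $\gamma_\#(y)\ge2^{-16}\sqrt d/n$ for every $y\in\{\pm1\}^n$.*

## 5 SAMPLING CONES AND GRADIENT DESCENT

The counting network can have exponentially many neurons, but Lemma 4.1 lets us sample them exactly.

**Lemma 5.1.** *Given at most $d+1$ auxiliary Gaussian vectors, a uniform sign, and a uniformly random set $B\subseteq[n]$ with $d-|B|$ positive and odd, one can compute a vector in a uniformly random open cone with $O(d^3+nd)$ arithmetic operations.*

**Theorem 5.2.** *Let $v_1,\dots,v_m$ lie in independent uniformly random open cones, and let $\delta\in(0,1)$.*

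*(1) If $m\ge32\|X\|^2\frac{n}{d-1}\ln\frac n\delta$, then $\lambda_V\ge\frac{d-1}{8n}$ with probability at least $1-\delta$. In that event, for any real targets $y$, gradient descent on the squared loss with $W_0=0$ and step size $m/\|X\|^2$ has residual vectors $e_t$ with*
$$\|e_t\|_2\le\Big(1-\frac{d-1}{8n\|X\|^2}\Big)^t\|y\|_2 .$$

*(2) For fixed $y\in\{\pm1\}^n$, width $m=O(\frac{n^2}{d}\ln\frac n\delta)$ suffices for $\gamma_V(y)\ge2^{-17}\sqrt d/n$ with probability at least $1-\delta$.*

Thus width $O(\frac{n^2}{d}\log n)$ and $O(\frac{n^2}{d}\log\frac1\varepsilon)$ iterations suffice for relative error $\varepsilon$ on every dataset in general position. For a standard ReLU network with output signs $\pm1$, the matrix $H_V$ is the tangent kernel of the first layer. So the eigenvalue and margin bounds also hold in all but a $\delta$ fraction of its $N(n,d)^m$ activation regions.

## 6 TWO DATA EXAMPLES

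**The moment curve and the optimality of equal weights** Let $X_\varepsilon$ consist of the normalizations of $(1,\varepsilon i,\varepsilon i^2,\dots,\varepsilon i^{d-1})$ for $i\in[n]$. These points are in general position, and their dichotomies do not depend on $\varepsilon>0$.

**Theorem 6.1.** *Fix $n$ and $d$, and let $\varepsilon\to0$.*

*(1) Uniformly over all $(V,\rho)$ of any width,*
$$\lambda_V\le\frac{d-1}{2(n-1)}+o(1)\qquad\text{and}\qquad\min_y\gamma_V(y)\le\frac{\sqrt{d-1}}{n-1}+o(1).$$

*(2) Under Gaussian weights, $\lambda\to0$, and $\gamma\to0$ for every non-constant labeling.*

*(3) The matrix $G$ has the eigenvalue $N(n,d+1)$ if $d$ is odd, and the eigenvalue $N(n,d-1)$ if $n-d$ is odd.*

**The grid and the role of general position** For Gaussian weights, $\lambda>0$ as soon as no two points are parallel (Du et al., 2019). This weaker assumption is not enough for Theorem 3.2.

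**Theorem 6.2.** *For every fixed $d\ge3$ there are arbitrarily large datasets in $\mathbb R^d$, with no two points parallel, for which $\lambda_\#=O(n^{-2+2/d})$.*

For $d=3$ this is $O(n^{-4/3})$. An arbitrarily small generic perturbation of the same data creates new cones and restores $\lambda_\#\ge1/(2n)$.

## 7 CONCLUSION

For data in general position, the dependence of $\lambda$ and $\gamma$ on the separation of the points comes entirely from the Gaussian weights. Equal weights give the worst-case orders $d/n$ and $\sqrt d/n$, and no label-independent weighting gives better orders. We do not know whether the widths in Theorem 5.2 are optimal. We also leave open whether $\lambda_\#\ge n^{-O(1)}$, with an exponent independent of $d$, whenever no two points are parallel.

## A COVER'S NUMBERS AND THE SMALLEST EIGENVALUE

*Proof of Lemma 3.1.* Fix $i\ne j$. We first show, for all $n\ge2$ and $d\ge1$, that
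$$G_{ij}(X)=2\sum_{B\subseteq[n]\setminus\{i,j\},\ |B|=d-1}r_B(i)\,r_B(j).\tag{5}$$
If $d=1$, the only dichotomies are $\pm r_\emptyset$, and (5) holds. If $n=2$ and $d\ge2$, all four sign patterns occur, and both sides vanish.

Otherwise pick $e\notin\{i,j\}$. A dichotomy of $X\setminus e$ has two extensions to $X$ if its open cone meets $x_e^\perp$, and one extension if it does not. The first case occurs exactly for the dichotomies of $X/e$. Hence
$$G_{ij}(X)=G_{ij}(X\setminus e)+G_{ij}(X/e).$$
The right side of (5) obeys the same recursion: the sets $B\not\ni e$ give the rays of $X\setminus e$, and the sets $B\ni e$ give the rays of $X/e$. Induction on $n$ proves (5).

Next let $A=B\cup\{i,j\}$, and take the inner product of the dependency on $A$ with the vector $z$ that defines $r_B$. This gives $\alpha_i\langle x_i,z\rangle+\alpha_j\langle x_j,z\rangle=0$, so
$$c_A(i)\,c_A(j)=-r_B(i)\,r_B(j).$$
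Thus both decompositions hold off the diagonal. On the diagonal they read
$$N(n,d)=N(n,d-1)+2\binom{n-1}{d-1}=N(n,d+1)-2\binom{n-1}{d},$$
which is true by the definition of $N$.

Subtracting the two decompositions gives $\sum_Br_Br_B^\top+\sum_Ac_Ac_A^\top=\binom ndI$. Dividing by $\binom nd$ gives (2). $\square$

*Proof of Theorem 3.2.* The bounds on $G$ follow from Lemma 3.1. For $1\le k<n$,
$$N(n,k+1)-N(n,k)=2\,\frac{n-k}{k}\binom{n-1}{k-1}\le\frac{n-k}{k}\,N(n,k),$$
so $N(n,k+1)\le\frac nkN(n,k)$. The cases $k=d-1$ and $k=d$ give the bounds on $M:=\mathbb E[ss^\top]=G/N(n,d)$.

The activation indicator of $x_i$ is $(1+s_i)/2$, and $\mathbb Es=0$ by symmetry. With $\circ$ denoting the entrywise product, we get
$$H_\#=\tfrac14XX^\top+\tfrac14\,M\circ XX^\top .$$
By the Schur product theorem, entrywise multiplication by $XX^\top$ preserves the order $\preceq$. It maps $I$ to $I$ because the points have unit norm. The bounds on $H_\#$ follow. $\square$

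## B A KHINTCHINE INEQUALITY AND THE SEPARATION MARGIN

*Proof of Lemma 4.1.* By general position, $u_B$ has support $E\setminus B\neq\emptyset$ and $\sigma_B$ has support $B$. Choose $w$ with $\langle x_i,w\rangle=\sigma_B(i)$ for $i\in B$. For small $\tau>0$, the vector $z_B+\tau w$ realizes $u_B+\sigma_B$. So $\pm(u_B+\sigma_B)\in\mathcal T$.

Consider the alternating form
$$\omega(z,z')=\langle g,z\rangle\langle h,z'\rangle-\langle h,z\rangle\langle g,z'\rangle .$$
Fix $\epsilon\in\{\pm1\}$, and let $K$ be the closed cone of the dichotomy $\epsilon(u_B+\sigma_B)$. It contains $\epsilon z_B$. Since $\langle h,z_B\rangle=\beta$, every $z\in K$ satisfies
$$\omega(\epsilon z_B,z)=\epsilon\langle h-\beta g,z\rangle=\sum_{i\in B}|\alpha_i|\,|\langle x_i,z\rangle|\ge0 .$$
Equality forces $z$ to be a multiple of $\epsilon z_B$. The multiple is nonnegative, because $z\in K$ and $u_B\ne0$.

A vector $z\in K$ orthogonal to $g$ and $h$ gives equality. As $\langle g,z_B\rangle=1$, it must be zero. So the dichotomy is not in $\mathcal T_0$.

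If $(\epsilon',B')$ gives the same dichotomy, then both $\omega(\epsilon z_B,\epsilon'z_{B'})$ and its negative are nonnegative. So $\epsilon'z_{B'}$ is a positive multiple of $\epsilon z_B$, which forces $(\epsilon',B')=(\epsilon,B)$.

Since $\Psi$ is even and nonnegative, we conclude that
$$\sum_{t\in\mathcal T\setminus\mathcal T_0}\Psi(t)\ge2\sum_B\Psi(u_B+\sigma_B).$$
Replacing $h$ by $-h$ gives the same inequality with $u_B-\sigma_B$. Average the two. Convexity and evenness give $\Psi(u+\sigma)+\Psi(u-\sigma)\ge2\max\{\Psi(u),\Psi(\sigma)\}$, which proves (3). $\square$

Below, $t|_B$ denotes the vector $t$ with its entries outside $B$ set to zero.

*Proof of Lemma 4.2.* Let $\ell=\lceil d/2\rceil$. Choose uniformly at random a set $J\subseteq[n]$ of size $d$ and distinct indices $g_1,h_1,\dots,g_\ell,h_\ell$ outside $J$. This is possible because $n\ge2d+1$. Put $F_j=\{g_1,h_1,\dots,g_j,h_j\}$ and $F_0=\emptyset$.

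For $j=1,\dots,\ell$, apply Lemma 4.1 inside $X/F_{j-1}$, with $E=J$ and with the vectors indexed by $g_j$ and $h_j$ as $g$ and $h$. The set $\mathcal T_0$ of step $j$ is the set $\mathcal T$ of step $j+1$. In the first step $\mathcal T=\{\pm1\}^J$, since the points in $J$ are independent.

Step $j$ involves the sets $B\subseteq J$ with $|J\setminus B|=2j-1$. For these sets,
$$u_B=\pm\, r_{B\cup F_{j-1}}|_{J\setminus B},\qquad\sigma_B=\pm\, c_{B\cup F_j}|_B .$$
Altogether, the steps involve the $2^{d-1}$ sets $B$ for which $|J\setminus B|$ is odd. Let $B$ be uniform among them. Since $d\ge2$, we have $\mathbb E|B|=\mathbb E|J\setminus B|=d/2$. Summing (3) over the steps, dividing by $2^d$ and averaging over the random indices gives
$$\mathbb E\,\Psi(\xi)\ge\mathbb E\max\{\Psi(u_B),\Psi(\sigma_B)\}.$$

Given $|B|$, the set $A=B\cup F_j$ is a uniform $(d+1)$-set, and $B$ is a uniform subset of $A$ of the given size. So $A$ is independent of $|B|$, and
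$$\mathbb E\big[\,c_A|_B\ \big|\ A\,\big]=\frac{d}{2(d+1)}\,c_A .$$
Jensen's inequality gives $\mathbb E\Psi(\sigma_B)\ge\mathbb E\Psi\big(\frac{d}{2(d+1)}c\big)$. This is at least $\mathbb E\Psi(c/3)$, since $\frac d{2(d+1)}\ge\frac13$ and $\tau\mapsto\Psi(\tau c)$ is nondecreasing for $\tau\ge0$.

Likewise, given $|B|$, the set $B'=B\cup F_{j-1}$ is a uniform $(d-1)$-set, and $J\setminus B$ is a uniform subset of $[n]\setminus B'$ of the given size. So the conditional mean of $r_{B'}|_{J\setminus B}$ given $B'$ is $\frac\theta2r_{B'}$. Jensen's inequality gives $\mathbb E\Psi(u_B)\ge\mathbb E\Psi(\theta r/2)$. $\square$

*Proof of Lemma 4.3.* Let $a=a'+a''$ and $b$ attain the minimum and the maximum in (4). Put $R=\theta\langle b,r\rangle$ and $Z=\langle b,c\rangle$. By (2) and $p(n-d)/(d+1)\le1$,
$$\|a\|_{(d)}=p\langle a,b\rangle\le p\,\mathbb E\big[|\langle a,r\rangle|\,|R|\big]+\mathbb E\big[|\langle a,c\rangle|\,|Z|\big].$$
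Using $|t|\le20+t^2/80$ and $p\le1$, we obtain
$$\|a\|_{(d)}\le20\big(\mathbb E|\langle a,r\rangle|+\mathbb E|\langle a,c\rangle|\big)+\frac1{80}\Big(p\,\mathbb E\big[|\langle a,r\rangle|R^2\big]+\mathbb E\big[|\langle a,c\rangle|Z^2\big]\Big).\tag{6}$$
It suffices to bound the last parenthesis by $40\|a\|_{(d)}$.

*Second moments.* Since $n\ge2d+1$, we have $p\le\theta\le2p$ and $\frac{d+1}{n-d}\le3p$. So (2) gives
$$\mathbb E[rr^\top]\preceq I/p,\qquad\mathbb E[cc^\top]\preceq3pI,\qquad\mathbb ER^2\le\theta\|b\|_2^2\le2 .$$
The event $c_i\ne0$ has probability $(d+1)/n\le3p/2$. Given this event, the other entries of $c$ form a uniform circuit of $X/i$. By (2) applied to $X/i$, their second moment matrix is at most $\frac d{n-d}I\preceq2pI$. Hence
$$\mathbb E[Z^2\mid c_i\ne0]\le2b_i^2+4p\|b\|_2^2\le6 .$$

*Fourth moments.* Two given coordinates both lie in the support of $\xi$ with probability at most $p^2$. Therefore
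$$\mathbb E\langle b,\xi\rangle^4\le p\sum_ib_i^4+3p^2\|b\|_2^4\le4 .$$
Lemma 4.2 with $\Psi=\langle b,\cdot\rangle^4$ now gives $\mathbb ER^4\le8^2$ and $\mathbb EZ^4\le18^2$.

We treat $a'$ by the triangle inequality and $a''$ by the Cauchy–Schwarz inequality:
$$\begin{aligned}
p\,\mathbb E\big[|\langle a',r\rangle|R^2\big]&\le2p\|a'\|_1,&\qquad p\,\mathbb E\big[|\langle a'',r\rangle|R^2\big]&\le8\sqrt p\,\|a''\|_2,\\
\mathbb E\big[|\langle a',c\rangle|Z^2\big]&\le9p\|a'\|_1,&\mathbb E\big[|\langle a'',c\rangle|Z^2\big]&\le18\sqrt{3p}\,\|a''\|_2 .
\end{aligned}$$
Since $8+18\sqrt3<40$, the four terms sum to at most $40\|a\|_{(d)}$. $\square$

*Proof of Theorem 4.4.* For the upper bound, Theorem 3.2 and an optimal decomposition in (4) give
$$\mathbb E|\langle a,s\rangle|\le\|a'\|_1+\|a''\|_2/\sqrt p=\|a\|_{(d)}/p .$$

For the lower bound, fix $a\ne0$. If $n\le4$, Theorem 3.2 gives
$$\mathbb E|\langle a,s\rangle|\ge\frac{\mathbb E\langle a,s\rangle^2}{\|a\|_1}\ge\frac{\|a\|_2}{8}\ge\frac{\|a\|_{(d)}}{8}.$$
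So let $n\ge5$. Let $\Sigma_k$ be the minimum of $\sum_{t\in\mathcal T(X')}|\langle a,t\rangle|$ over all families $X'$ of $n$ vectors in general position in $\mathbb R^k$, and put $\Sigma_0=0$. Restricting the weight vector to a generic hyperplane shows that $\Sigma_k\ge\Sigma_{k-1}$.

*A recursion.* Let $2\le k\le(n-1)/2$, and let $X'$ attain $\Sigma_k$. For a pair $i\ne j$, choose generic vectors $g$ and $h$ very close to $x_i'$ and $x_j'$. Apply (3) with $E=[n]$ and $\Psi=|\langle a,\cdot\rangle|$. The sum over $\mathcal T_0$ is at least $\Sigma_{k-2}$.

For each of the $\binom{n-2}{k-1}$ sets $B$ that avoid $i$ and $j$, we have $u_B=\pm r_B$ and, by continuity, $\sigma_B=\pm c_{B\cup\{i,j\}}|_B$. Here rays and circuits are those of $X'$. Keep only these sets, bound twice the maximum from below by the sum, and average over $(i,j)$. Then $B$ is a uniform $(k-1)$-subset of the uniform $(k+1)$-set $B\cup\{i,j\}$. Jensen's inequality and Lemma 4.3 yield
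$$\Sigma_k-\Sigma_{k-2}\ge\binom{n-2}{k-1}\Big(\mathbb E|\langle a,r\rangle|+\frac{k-1}{k+1}\,\mathbb E|\langle a,c\rangle|\Big)\ge\frac1{120}\binom{n-2}{k-1}\|a\|_{(k)} .$$

*Summation.* Put $e=\min\{d,\lfloor(n-1)/2\rfloor\}$, so that $e\ge2$ and $e+2\ge d/2$. By (4), $\|a\|_{(k)}\ge\frac kd\|a\|_{(d)}$ for $k\le d$. Thus
$$2\Sigma_d\ge\Sigma_e+\Sigma_{e-1}\ge\frac{\|a\|_{(d)}}{120\,d}\sum_{k=2}^ek\binom{n-2}{k-1}.$$
The binomial coefficients are nondecreasing in this range, so Chebyshev's sum inequality gives
$$\sum_{k=2}^ek\binom{n-2}{k-1}\ge\frac{e+2}{2}\sum_{k=1}^{e-1}\binom{n-2}{k}\ge\frac d8\sum_{k=0}^{e-1}\binom{n-2}{k}.$$
If $e=d$, the last sum is at least $N(n,d)/4$ by Pascal's rule. Otherwise it runs over all $k<(n-2)/2$, and is at least $2^{n-4}\ge N(n,d)/16$. In both cases,
$$\mathbb E|\langle a,s\rangle|\ge\frac{\Sigma_d}{N(n,d)}\ge\frac{\|a\|_{(d)}}{2\cdot120\cdot8\cdot16}\ge2^{-15}\|a\|_{(d)} .$$

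*The margin.* Let $q$ attain the minimum in (1) for the counting network. Pairing $s$ with $-s$ and using the triangle inequality gives
$$\gamma_\#(y)\ge\frac12\,\mathbb E\Big\|\sum_iq_iy_is_ix_i\Big\|_2 .$$
For a standard Gaussian vector $z$, we have $\|u\|_2=\sqrt{\pi/2}\;\mathbb E_z|\langle u,z\rangle|$ for all $u$. For each $z$, apply the scalar bound to $a_i=q_iy_i\langle x_i,z\rangle$, together with $\|a\|_{(d)}\ge\frac{\sqrt d}n\|a\|_1$. This gives
$$\gamma_\#(y)\ge2^{-16}\frac{\sqrt d}{n}\sum_iq_i\sqrt{\pi/2}\;\mathbb E_z|\langle x_i,z\rangle|=2^{-16}\frac{\sqrt d}{n}.\qquad\square$$

## C SAMPLING CONES AND GRADIENT DESCENT

*Proof of Lemma 5.1.* Let $g_1,h_1,\dots,g_\ell,h_\ell$ be Gaussian vectors, where $\ell=\lceil d/2\rceil$. Together with $X$, they are almost surely in general position. For $j=1,\dots,\ell$, apply Lemma 4.1 to the projections of $X$, $g_j$ and $h_j$ onto the orthogonal complement of the earlier auxiliary vectors.

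This assigns distinct dichotomies to the pairs $(\epsilon,B)$ with $\epsilon=\pm1$ and $|B|\in\{d-1,d-3,\dots\}$. By Pascal's rule, the number of such pairs is
$$2\binom n{d-1}+2\binom n{d-3}+\dots=N(n,d).$$
So the assignment is a bijection, and a uniform pair gives a uniform cone. Computing $z_B$, $\alpha$ and $w$ requires solving three linear systems of size $d$. A suitable $\tau$ for the output $\epsilon(z_B+\tau w)$ is found from $Xz_B$ and $Xw$ in $O(nd)$ operations. $\square$

*Proof of Theorem 5.2.* (1) We use the matrix Chernoff bound (Tropp, 2012). For independent $n\times n$ matrices with $0\preceq A_j\preceq LI$ and $\mu=\lambda_{\min}(\sum_j\mathbb EA_j)$, it states that
$$\Pr\Big[\lambda_{\min}\Big(\sum_jA_j\Big)\le\mu/2\Big]\le ne^{-\mu/(8L)} .$$
Take $A_j=D_jXX^\top D_j$ and $L=\|X\|^2$. Theorem 3.2 gives $\mu\ge m(d-1)/(4n)$, and the eigenvalue bound follows.

For the loss $\frac12\|e_t\|_2^2$, a gradient step of size $m/\|X\|^2$ gives $e_{t+1}=(I-H_V/\|X\|^2)e_t$. Since $H_V\preceq\|X\|^2I$, the rate follows.

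(2) This is the sampling argument of Ji and Telgarsky (2020). Give each sampled neuron the weight vector that its cone has in a maximizer for $\gamma_\#(y)$. Then $y_if(V,W,\rho,x_i)$ is an average of $m$ independent variables in $[-1,1]$ with mean at least $\gamma_\#(y)$. By Hoeffding's inequality, it is below $\gamma_\#(y)/2$ with probability at most $\exp(-m\gamma_\#(y)^2/8)$. A union bound over $i$ and Theorem 4.4 finish the proof. $\square$

## D TWO DATA EXAMPLES

*Proof of Theorem 6.1.* (1) A neuron is active on $\{i:P(i)>0\}$ for a polynomial $P$ of degree at most $d-1$. After subtracting a small positive constant from $P$, each change of activation between consecutive indices gives a root strictly between them. So there are at most $d-1$ changes.

Hence, for some $i$, the neurons that separate $x_i$ from $x_{i+1}$ have total weight at most $(d-1)/(n-1)$. Testing $H_V$ on the unit vector with entries $1/\sqrt2$ and $-1/\sqrt2$ at $i$ and $i+1$ gives
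$$\lambda_V\le\frac{d-1}{2(n-1)}+\frac12\|x_i-x_{i+1}\|_2^2 .$$
All points tend to $(1,0,\dots,0)$, so the last term is $o(1)$.

For the margin, choose independent uniform signs $y_{2j-1}$ and put $y_{2j}=-y_{2j-1}$. Let $q$ be uniform on the first $2\lfloor n/2\rfloor\ge n-1$ indices. For a neuron with active set $U$, the norm in (1) equals $|\sum_{i\in U}q_iy_i|+o(1)$, uniformly in $U$ and $y$. Only the pairs split by $U$ contribute to this sum, and there are at most $d-1$ of them. So its mean absolute value is at most $\sqrt{d-1}/(n-1)$. Averaging over the neurons shows that some labeling satisfies the bound.

(2) A Gaussian vector separates two points with probability equal to their angle divided by $\pi$, which tends to zero. Use the test vector above for $\lambda$. For $\gamma$, take $q$ uniform on two points with opposite labels.

(3) By the formula for divided differences, the signs of $c_A$ alternate along $A$. If $d$ is odd, then $|A|$ is even, so every circuit is orthogonal to $(1,\dots,1)$.

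Further, $r_B(i)=\pm\operatorname{sgn}\prod_{b\in B}(i-b)$, so the numbers $(-1)^ir_B(i)$ alternate along $[n]\setminus B$. If $n-d$ is odd, this set has even size, so every ray is orthogonal to $((-1)^i)_i$. Both claims now follow from Lemma 3.1. $\square$

*Proof of Theorem 6.2.* Constants may depend on $d$. Let $D=d-1$, let $t\ge2$ be an integer, and put $k=\lceil t^{1-2/d}\rceil\le t$. By symmetry, it suffices to consider weight vectors $(1,\zeta)$ with $\zeta\in\mathbb R^D$. For $S\subseteq[D]$, write $\zeta(S)=\sum_{u\in S}\zeta_u$, and let $\mathbf 1_S$ be the indicator vector of $S$. We use three kinds of data vectors:

- the vector $(1,0)$;
- *coarse* vectors $(l,-\mathbf 1_S)$, for $l\in[k]$ and $\emptyset\ne S\subseteq[D]$;
- *fine* vectors $(j/(2Dt),-\mathbf 1_{\{u\}})$, for $j\in[t]$ and $u\in[D]$.

No two are parallel, and $n=\Theta(t)$. Let $a$ have the entry $1$ at the first vector, $(-1)^{|S|}/k$ at the coarse vectors, and $0$ at the fine vectors. Then $\|a\|_2\ge1$ and $\sum_ia_i=0$. The inner product of $a$ with the dichotomy of $(1,\zeta)$ is
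$$\phi(\zeta)=\frac1k\sum_{l=1}^k\ \sum_{S\subseteq[D]}(-1)^{|S|}\operatorname{sgn}\big(l-\zeta(S)\big).$$

Define the *type* of a cell as the set $U$ of coordinates $u$ with $1/(2Dt)<\zeta_u<1/(2D)$. We claim that there are $O(t^{|U|}k^{D-|U|})$ cells of type $U$. The fine signs allow $O(t^{|U|})$ patterns. The coarse signs with $S\cap U=\emptyset$ come from $O(k)$ hyperplanes in dimension $D-|U|$, so they allow $O(k^{D-|U|})$ patterns. Given these, every other $S$ allows at most two patterns, because $0\le\zeta(S)-\zeta(S\setminus U)\le1/2$. This proves the claim.

We now bound $\phi$ on each type.

- If $U=[D]$, then $\zeta(S)<1$ for all $S$, so $\phi=0$.
- If $U$ contains some $u$, pair each $S\not\ni u$ with $S\cup\{u\}$. The two terms cancel for all but at most one $l$, so $|\phi|\le2^D/k$.
- If $U=\emptyset$, then $|\phi|\le2^D$.

There are at least $t^D$ cells in total. Therefore
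$$\mathbb E\langle a,s\rangle^2=O\Big(\frac{t^{D-1}k\cdot k^{-2}+k^D}{t^D}\Big)=O\Big(\frac1{tk}+\Big(\frac kt\Big)^{d-1}\Big)=O\big(n^{-2+2/d}\big).$$

Finally, multiply the last $D$ coordinates of all data vectors by $\varepsilon>0$ and normalize. This preserves the dichotomies. All first coordinates are positive, so every entry of $XX^\top$ tends to $1$ as $\varepsilon\to0$. The formula for $H_\#$ in Appendix A does not need general position, and with $\sum_ia_i=0$ it gives $a^\top H_\#a\to\frac14\mathbb E\langle a,s\rangle^2$. Hence $\lambda_\#=O(n^{-2+2/d})$ for small enough $\varepsilon$. $\square$
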